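# Minimax theorems for products of decision problems via nonstandard analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When independent decision problems are solved jointly and their losses are summed, minimax values add, provided the problems satisfy the classical minimax theorem. Otherwise the joint problem can be strictly easier. We determine by how much. Each internal prior has a *leak*, the purely finitely additive mass of the distribution it induces on the data. We show that the least amount a problem can add to the minimax value of an independent problem is its maximin value over internal priors with vanishing leak. For dominated problems, with no compactness, continuity or boundedness assumption on the loss, this number is also the limiting minimax value per copy of $n$ independent copies. It can lie strictly between the classical lower and upper values. Finally, we characterize the dominated models in which minimax values add for every bounded loss. All location–scale families with densities on $\mathbb R^d$ have this property, and the Gaussian sequence model does not.

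## 1. Introduction

Let $E$ be a statistical decision problem with minimax value $V(E)=\inf_\delta\sup_\theta r(\theta,\delta)$. Given a second problem $F$, write $E\otimes F$ for the problem in which the parameters are unrelated, the observations are independent, and the losses are added. Each action may depend on both observations. Write $E^n$ for the product of $n$ copies of $E$. Solving the problems separately gives $V(E\otimes F)\le V(E)+V(F)$. How much of the difficulty of $E$ survives when it is solved alongside other problems? That is, what are

$$
\inf_F\,\bigl[V(E\otimes F)-V(F)\bigr]\qquad\text{and}\qquad \lim_{n\to\infty}\frac{V(E^n)}{n}\ ? \tag{1.1}
$$

The classical argument multiplies priors. It shows that $V(E\otimes F)$ is at least the sum of the lower values $\underline V=\sup_\pi\inf_\delta r(\pi,\delta)$. Hence minimax values add when the minimax equality $\underline V=V$ holds, as it does under the conditions of Le Cam [LeC55]. The improvements found by Robbins [Rob51] and Stein [Ste56] occur in such problems, and leave the minimax value unchanged.

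The closest earlier work is that of Polyanskiy and Wu [PW25, Ch. 28]. They record the bounds $n\underline V(E)\le V(E^n)\le nV(E)$ and give an example with $V(E)=1/2$ and $V(E^2)\le 3/4$. We know of no formula for either quantity in (1.1) when the minimax equality fails, and of no necessary and sufficient condition for additivity. This paper gives both.

### 1.1. Nonstandard Analysis

Building on [DR21], Duanmu, Roy and Schrittesser [DRS22] proved that every decision problem satisfies

$$V(E)=\max_\Pi b(\Pi).$$

Here $\Pi$ ranges over internal priors, and $b(\Pi)$ is the infimum, over standard procedures, of the standard part of the Bayes risk. Their theorem extends the finitely additive minimax theorem of Heath and Sudderth [HS72] to unbounded risks. See [LRR26] for a recent use of finite additivity in testing.

Since every problem has a least favorable internal prior, one might expect the classical argument to prove additivity in general. The obstruction is that an internal prior is least favorable only against standard procedures. If it generates nonstandard data, the statistician can use those data to select a nonstandard procedure in another problem. We measure this effect by a number $\operatorname{lk}(\Pi)\in[0,1]$, the leak of $\Pi$, and show that (1.1) is governed by

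$$
W(E)=\lim_{\varepsilon\downarrow0}\ \sup\{b(\Pi):\operatorname{lk}(\Pi)\le\varepsilon\}. \tag{1.2}
$$

### 1.2. Overview of the paper

Section 2 fixes notation and computes an example in which additivity holds for exactly $d$ copies.

Section 3 treats arbitrary problems with nonnegative loss and finite minimax value. We prove that $V(E\otimes F)\ge W(E)+V(F)$ and that $W(E)$ is the best constant. For undominated $E$, optimality uses a measurability convention stated in Section 2. We also show that $W$ is additive.

Section 4 derives three results for dominated problems.

1. Both quantities in (1.1) equal $W(E)$. Thus a problem whose value adds over all its own powers has a value that adds with every other problem.
2. In a given model, minimax values add for every bounded loss if and only if one observation yields upper prediction bounds, at every confidence level, for every statistic of a second observation.
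3. This condition holds in every location–scale family with a density on $\mathbb R^d$, and fails in the Gaussian sequence model.

An example shows that the first result fails without domination.

## 2. Preliminaries

A *problem* $E$ consists of a nonempty set $\Theta$, measurable spaces $X$ and $A$, probability measures $(P_\theta)_{\theta\in\Theta}$ on $X$ (the *model*), and a loss $\ell:\Theta\times A\to[0,\infty)$ that is measurable in the action. A *procedure* is a Markov kernel $\delta$ from $X$ to $A$. Its risk is

$$r(\theta,\delta)=\iint\ell(\theta,a)\,\delta(x,da)\,P_\theta(dx)\in[0,\infty].$$

**All problems are assumed to have finite minimax value.** A problem is *dominated* if all $P_\theta$ are absolutely continuous with respect to one probability measure. We write $\mu g=\int g\,d\mu$, put $\mathbb N=\{0,1,\dots\}$, and use $0\cdot\infty=0$.

The ingredients of a second problem $F$ are denoted $T,Y,A',P'_\tau,\ell',r'$. The product $E\otimes F$ has model $(P_\theta\otimes P'_\tau)$ on the product $\sigma$-algebra, and loss $\ell(\theta,a)+\ell'(\tau,a')$. The risk of a joint procedure depends only on its marginal kernels $\delta^1,\delta^2$, from $X\times Y$ to $A$ and to $A'$.

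Call $F$ *discrete* if all subsets of $Y$ are measurable and every $P'_\tau$ has finite support. For such $F$, we write $E\boxtimes F$ for the same product with a larger $\sigma$-algebra: a subset of $X\times Y$ is measurable if its section at each $y\in Y$ is measurable. The statistician may then attach an arbitrary kernel on $X$ to each value of $y$. If $Y$ is countable, then $E\boxtimes F=E\otimes F$.

The following example recurs throughout. The case $d=1$ is essentially the example of Polyanskiy and Wu.

**Example 2.1.** Fix an integer $d\ge1$. In the problem $G_d$, the parameter is a positive integer $\theta$, and the observation is $\theta$ or $0$, each with probability $1/2$. The statistician may name a positive integer $a$, with loss $\mathbf 1\{a<\theta\}$, or abstain, with loss $1/d$.

**Claim 2.2.** *For every $n\geq1$,*

$$V(G_d^n)=2^{-n}\sum_{I\subseteq\{1,\dots,n\}}\min\{|I|/d,\,1\}.$$

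*In particular, $V(G_d^n)=nV(G_d)$ if and only if $n\le d$, and $V(G_1^n)=1-2^{-n}$.*

*Proof.* For $i\in I$, let $L(I,i)$ be the expected loss in coordinate $i$, given that the nonzero observations are exactly those indexed by $I\setminus\{i\}$. The coordinates with observation $0$ contribute $2^{-n}\sum_I\sum_{i\in I}L(I,i)$ to the risk.

For the upper bound, let each coordinate with a nonzero observation name that observation. In the situation $(I,i)$, abstain if $|I|\le d$, and otherwise name the largest observation. In the first case $\sum_{i\in I}L(I,i)=|I|/d$. In the second the sum is at most $1$, since at most one parameter indexed by $I$ exceeds all the others.

For the lower bound we use Ramsey's theorem to reduce to order comparisons, as in [MSM85]. Fix a procedure and $\eta>0$. For each $(I,i)$ and each ordering of $I\setminus\{i\}$, the probability that coordinate $i$ abstains is a function of the set of $|I|-1$ distinct integers displayed in that order. There is an infinite set $H$ of positive integers on whose subsets each of these finitely many functions varies by at most $\eta$. Choose $t_1<\dots<t_n$ in $H$ so that, on data in $\{0,t_1,\dots,t_{j-1}\}^n$, each coordinate names an integer $\ge t_j$ with probability at most $\eta$.

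Let the parameter vector be a uniformly random permutation of $(t_1,\dots,t_n)$. Fix $(I,i)$ and condition on the relative order of $(\theta_j)_{j\in I\setminus\{i\}}$. The abstention probability is then within $\eta$ of a constant $q\in[0,1]$, and $\theta_i=\max_{j\in I}\theta_j$ with probability $1/|I|$. So the conditional mean of $L(I,i)$ is at least

$$\frac{q-\eta}{d}+\frac{1-q-2\eta}{|I|}\ \ge\ \min\Bigl\{\frac1d,\frac1{|I|}\Bigr\}-3\eta.$$

Sum over $(I,i)$ and let $\eta\to0$. ∎

### 2.1. Notation from Nonstandard Analysis

We work in a sufficiently saturated nonstandard extension. An *internal prior* is an element of the extension of the set of finitely supported probability measures on $\Theta$. In particular, no $\sigma$-algebra on $\Theta$ is needed. For an internal prior $\Pi$ and a standard function $f:\Theta\to[0,\infty]$, put

$$\langle\Pi,f\rangle=\overline{\operatorname{st}}\Bigl(\sum_\theta\Pi(\{\theta\})\,{}^*\!f(\theta)\Bigr),$$

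where $\overline{\operatorname{st}}$ is the standard part in $[0,\infty]$. By transfer, $\langle\Pi,\cdot\rangle$ is monotone, additive and positively homogeneous, and $\langle\Pi,1\rangle=1$. Define

$$b(\Pi)=\inf_\delta\,\langle\Pi,r(\cdot,\delta)\rangle\in[0,V(E)].$$

We need the nonstandard minimax theorem in the following form, and include its short proof.

**Theorem 2.3** ([DRS22, Thm. 3.5]). *Let $\mathcal C$ be a nonempty convex set of functions $\Theta\to[0,\infty]$. There is an internal prior $\Pi$ with*

$$\inf_{f\in\mathcal C}\langle\Pi,f\rangle=\inf_{f\in\mathcal C}\sup_\theta f(\theta).$$

*Proof.* Every $\Pi$ satisfies "$\le$". Let $v$ be a real number below the right side, and let $f_1,\dots,f_n\in\mathcal C$. For each probability vector $p$ there are $\theta$ and $M<\infty$ with $\sum_ip_i\min\{f_i(\theta),M\}>v$. By compactness of the simplex, one $M$ and finitely many $\theta$ suffice for all $p$. The minimax theorem for matrix games gives a finitely supported $\pi$ with $\pi f_i>v$ for all $i$. Saturation gives one $\Pi$ with $\langle\Pi,f\rangle\ge v$ for all such $v$ and all $f\in\mathcal C$. ∎

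## 3. The Nonstandard Minimax Theorem for Products

Fix a problem $E$. We begin by pushing down the distribution of the data under an internal prior.

**Definition 3.1.** The *marginal* of an internal prior $\Pi$ is the finitely additive probability measure on $X$ given by $m_\Pi(B)=\langle\Pi,\theta\mapsto P_\theta(B)\rangle$. The *leak* of $\Pi$ is

$$\operatorname{lk}(\Pi)=\sup\Bigl\{\lim_k m_\Pi(B_k): B_k\text{ measurable},\ B_k\downarrow\emptyset\Bigr\}.$$

The *stable value* $W(E)$ is defined by (1.2). For $\lambda\ge0$ we also put

$$W_\lambda(E)=\sup_\Pi\,\bigl[b(\Pi)-\lambda\operatorname{lk}(\Pi)\bigr].$$

Standard point masses have leak $0$, so $0\le W\le W_\lambda\le V$. A prior with leak above $\varepsilon$ contributes at most $V-\lambda\varepsilon$ to $W_\lambda$. Hence

$$W_\lambda(E)\downarrow W(E)\qquad(\lambda\to\infty). \tag{3.1}$$

**Lemma 3.2.** *For each internal prior $\Pi$ there is a countably additive probability measure $\mu_\Pi$ on $X$ such that, for measurable $g$,*

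$$\langle\Pi,\theta\mapsto P_\theta g\rangle\ge(1-\operatorname{lk}(\Pi))\,\mu_\Pi g\qquad\text{if }0\le g\le\infty, \tag{3.2}$$

$$\langle\Pi,\theta\mapsto P_\theta g\rangle\le\mu_\Pi g+\operatorname{lk}(\Pi)\qquad\text{if }0\le g\le1. \tag{3.3}$$

*Proof.* Let $Q(B)$ be the infimum of $\sum_im_\Pi(C_i)$ over countable measurable partitions $(C_i)$ of $B$. This is the countably additive part of $m_\Pi$ in the decomposition of Yosida and Hewitt [YH52]. It is a measure: concatenating partitions gives countable subadditivity, and splitting them gives finite superadditivity. By definition, $Q\le m_\Pi$ and $Q(X)=1-\operatorname{lk}(\Pi)$.

Choose a probability measure $\mu_\Pi$ with $Q=(1-\operatorname{lk}(\Pi))\mu_\Pi$. Then (3.2) holds for simple $g$, and hence for all $g$ by monotone approximation. Applying (3.2) to $1-g$ gives (3.3). ∎

**Theorem 3.3.** *For every problem $F$ and every internal prior $\Pi$ for $E$,*

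$$V(E\otimes F)\ge b(\Pi)+(1-\operatorname{lk}(\Pi))\,V(F). \tag{3.4}$$

*Consequently $V(E\otimes F)\ge W(E)+V(F)$. If $F$ is discrete, the same bounds hold for $E\boxtimes F$.*

*Proof.* Let $(\delta^1,\delta^2)$ be a joint procedure with risk $R(\theta,\tau)$. Define procedures for $E$ and for $F$ by

$$\delta_\tau(x,\cdot)=\int\delta^1(x,y,\cdot)\,P'_\tau(dy),\qquad \delta'(y,\cdot)=\int\delta^2(x,y,\cdot)\,\mu_\Pi(dx).$$

Put $g_\tau(x)=\iint\ell'(\tau,a')\,\delta^2(x,y,da')\,P'_\tau(dy)$. Tonelli's theorem gives

$$R(\theta,\tau)=r(\theta,\delta_\tau)+P_\theta g_\tau,\qquad \mu_\Pi g_\tau=r'(\tau,\delta').$$

These statements also hold for $E\boxtimes F$, where integrals over $y$ are finite sums and every function of $y$ is measurable. By (3.2), for every standard $\tau$,

$$\langle\Pi,R(\cdot,\tau)\rangle\ge b(\Pi)+(1-\operatorname{lk}(\Pi))\,r'(\tau,\delta'). \tag{3.5}$$

The left side is at most $\sup R$, and $\delta'$ does not depend on $\tau$. Taking the supremum over $\tau$ proves (3.4). Letting the leak tend to $0$ gives the second bound. ∎

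For the converse we need a standard description of $W_\lambda$.

**Definition 3.4.** A *$(v,\lambda)$-certificate* is a procedure $\delta$ together with a measurable set $B\subseteq X$ such that

$$r(\theta,\delta)\le v+\lambda P_\theta(B)\qquad\text{for all }\theta\in\Theta.$$

The pair $(v,\lambda)$ is *achievable* if, for every probability measure $\mu$ on $X$ and every $\eta>0$, there is a $(v,\lambda)$-certificate with $\mu(B)\le\eta$.

One may think of $B$ as an alarm. At any parameter where the risk exceeds $v$, the alarm sounds with probability at least proportional to the excess.

**Theorem 3.5.** *If $(v,\lambda)$ is achievable, then $v\ge W_\lambda(E)$. If $v>W_\lambda(E)$, then $(v,\lambda)$ is achievable.*

*Proof.* Suppose $(v,\lambda)$ is achievable. Given $\Pi$ and $\eta$, take a certificate with $\mu_\Pi(B)\le\eta$. By (3.3),

$$b(\Pi)\le v+\lambda m_\Pi(B)\le v+\lambda\eta+\lambda\operatorname{lk}(\Pi).$$

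This proves the first statement.

Now let $v>W_\lambda(E)$, and fix $\mu$ and $\eta$. Choose $\gamma\in(0,1)$ with $W_\lambda(E)<v-\lambda\gamma$. Let $\mathcal C$ consist of the functions

$$\theta\mapsto r(\theta,\delta)+\lambda P_\theta(1-\phi),$$

where $\delta$ is a procedure and $\phi:X\to[0,1]$ is measurable with $\mu\phi\le\gamma\eta$. This set is convex. Let $\Pi$ be given by Theorem 2.3. If $B_k\downarrow\emptyset$, then $\phi=\mathbf 1_{B_k}$ is allowed for all large $k$. Therefore

$$\inf_{f\in\mathcal C}\sup_\theta f(\theta)=\inf_{f\in\mathcal C}\langle\Pi,f\rangle\le b(\Pi)+\lambda(1-\operatorname{lk}(\Pi))<v-\lambda\gamma+\lambda.$$

So some allowed pair $(\delta,\phi)$ satisfies $r(\theta,\delta)\le v-\lambda\gamma+\lambda P_\theta\phi$ for all $\theta$. Put $B=\{\phi>\gamma\}$. Then $\mu(B)\le\eta$ and $\phi\le\gamma+\mathbf 1_B$, so $(\delta,B)$ is the required certificate. ∎

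In particular, $W$ does not depend on the nonstandard extension. If $\Theta$ has a $\sigma$-algebra making the model and the risks measurable, we may integrate a certificate against a standard prior $\pi$, taking $\mu=\int P_\theta\,\pi(d\theta)$. This gives

$$\underline V(E)\le W(E)\le V(E).$$

**Lemma 3.6.** *If $E$ is dominated and $v>W_\lambda(E)$, there are $(v,\lambda)$-certificates $(\delta_k,B_k)_{k\ge1}$ with $B_k\downarrow\emptyset$.*

*Proof.* Let $\mu$ dominate the model, and take certificates $(\delta_k,C_k)$ with $\mu(C_k)\le2^{-k}$. The set $Z=\limsup_kC_k$ is null for every $P_\theta$. Put $B_k=\bigcup_{j\ge k}C_j\setminus Z$. ∎

We can now prove the main result of this section.

**Theorem 3.7.** *For every problem $E$,*

$$W(E)=\inf_{F\text{ discrete}}\bigl[V(E\boxtimes F)-V(F)\bigr].$$

*If $E$ is dominated, then also*

$$W(E)=\inf_F\,\bigl[V(E\otimes F)-V(F)\bigr].$$

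*Proof.* Theorem 3.3 shows that both infima are at least $W(E)$. Let $v>W(E)$, and use (3.1) to choose $\lambda>0$ with $v>W_\lambda(E)$. Let $T$ be the set of all $(v,\lambda)$-certificates $\tau=(\delta_\tau,B_\tau)$. If some $B_\tau$ is empty, then $V(E)\le v$, and a trivial $F$ shows that both infima are at most $v$. So assume that every $B_\tau$ is nonempty.

Fix $p\in(0,1)$ and define a discrete problem $F$ with parameter space $T$. Its observation is $\tau$ with probability $1-p$, and a blank symbol $\bot$ with probability $p$. Its action space is $X$, and its loss is

$$\ell'(\tau,x)=\frac\lambda p\,\mathbf 1\{x\notin B_\tau\}.$$

Suppose a procedure for $F$ responds to $\bot$ with the distribution $\mu$. Its risk at $\tau$ is at least $\lambda(1-\mu(B_\tau))$. Since $(v,\lambda)$ is achievable, $V(F)\ge\lambda$.

Fix a procedure $\delta_0$ for $E$ with risk at most $V(E)+1$. In the joint problem, proceed as follows.

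- On observing $(x,\tau)$, use $\delta_\tau(x)$ in $E$, and name a fixed point of $B_\tau$ in $F$.
- On observing $(x,\bot)$, use $\delta_0(x)$ in $E$, and name $x$ in $F$.

The risk at $(\theta,\tau)$ is

$$(1-p)\,r(\theta,\delta_\tau)+p\,r(\theta,\delta_0)+\lambda\bigl(1-P_\theta(B_\tau)\bigr)\le v+\lambda+p\,(V(E)+1).$$

Hence $V(E\boxtimes F)-V(F)\le v+p(V(E)+1)$. Let $p\downarrow0$ and then $v\downarrow W(E)$.

If $E$ is dominated, let $T$ instead be the sequence of certificates from Lemma 3.6. Every probability measure $\mu$ satisfies $\mu(B_k)\to0$, so the same proof applies. The sample space of $F$ is now countable, and $E\boxtimes F=E\otimes F$. ∎

### 3.1. Additivity of the Stable Value

**Theorem 3.8.** *For all problems $E$ and $F$, we have $W(E\otimes F)=W(E)+W(F)$.*

*Proof.* Suppose $(v,\lambda)$ is achievable for $E$ and $(v',\lambda)$ is achievable for $F$. Given a probability measure on $X\times Y$, choose certificates whose sets $B$ and $B'$ are small under its two marginals. Using the two procedures separately, with the set $(B\times Y)\cup(X\times B')$, gives a $(v+v',2\lambda)$-certificate. By Theorem 3.5 and (3.1), this proves "$\le$".

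Conversely, let $(v,\lambda)$ be achievable for $E\otimes F$. Let $\Pi,\Pi'$ be internal priors for $E,F$, with leaks at most $\varepsilon<1$. Take a certificate with risk $R$ and with $(\mu_\Pi\otimes\mu_{\Pi'})(B)\le\varepsilon$. By (3.5) and (3.3), there is a procedure $\delta'$ for $F$ such that, for all $\tau$,

$$b(\Pi)+(1-\varepsilon)\,r'(\tau,\delta')\le\langle\Pi,R(\cdot,\tau)\rangle\le v+\lambda\varepsilon+\lambda(\mu_\Pi\otimes P'_\tau)(B).$$

Apply $\langle\Pi',\cdot\rangle$ and use (3.3) once more. This gives $b(\Pi)+(1-\varepsilon)b(\Pi')\le v+3\lambda\varepsilon$. Taking suprema over the priors and letting $\varepsilon\downarrow0$ yields $W(E)+W(F)\le v$. ∎

**Example 3.9.** The three values can all differ. In $G_1$, the procedure $x\mapsto\max\{x,k\}$ has risk $P_\theta(x>k)$. Hence $W_1(G_1)=W(G_1)=0$.

Let $G$ have the same loss as $G_1$ and no data. Every leak in $G$ is $0$, so $W(G)=V(G)=1$ by Theorem 2.3. Theorems 3.3 and 3.8 give

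$$\underline V(G\otimes G_1)=0,\qquad W(G\otimes G_1)=1,\qquad V(G\otimes G_1)=\tfrac32.$$

The first equality holds because large constant actions have small Bayes risk under any fixed standard prior.

**Example 3.10.** The limit in (1.2) cannot be replaced by the constraint $\operatorname{lk}(\Pi)=0$. Let $\theta=(j,k)$ be a pair of positive integers. The observation $(x_1,x_2)$ is $(j,k)$ with probability $1/j$, and $(j,0)$ otherwise. The loss of $a\in\mathbb N$ is $\mathbf 1\{a<k\}$.

A point mass with $j$ standard and $k$ unlimited has leak $1/j$ and $b=1-1/j$. So $W=1$. On the other hand, constant actions show that, for all $a,J\in\mathbb N$,

$$b(\Pi)\le m_\Pi(x_1>J)+J\,m_\Pi(x_2>a).$$

If $\operatorname{lk}(\Pi)=0$, letting $a\to\infty$ and then $J\to\infty$ gives $b(\Pi)=0$.

## 4. Results for Standard Dominated Decision Problems

### 4.1. A Minimax Theorem for Many Independent Copies

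The problem $F$ in Theorem 3.7 was built to supply certificates. Under domination, other copies of $E$ can do this job. The proof uses the leave-one-out property of the sample maximum, familiar from distribution-free tolerance limits [Wil41].

**Theorem 4.1.** *For dominated problems $E_1,\dots,E_n$ and every $\lambda\ge0$,*

$$\sum_{i=1}^nW(E_i)\le V(E_1\otimes\dots\otimes E_n)\le\lambda+\sum_{i=1}^nW_\lambda(E_i). \tag{4.1}$$

*Consequently, for every dominated problem $E$,*

$$\lim_{n\to\infty}\frac{V(E^n)}n=W(E)=\inf_F\,\bigl[V(E\otimes F)-V(F)\bigr].$$

*Proof.* The lower bound follows from Theorem 3.3 by induction.

For the upper bound, let $v_i>W_\lambda(E_i)$, and take certificates $(\delta_{i,k},B_{i,k})_{k\ge1}$ from Lemma 3.6. Let $N_i(x)$ be the number of $k$ with $x\in B_{i,k}$. This number is finite, and $B_{i,k}=\{N_i\ge k\}$. On observing $(x_1,\dots,x_n)$, use $\delta_{i,K_i}(x_i)$ in coordinate $i$, where

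$$K_i=1+\max_{j\ne i}N_j(x_j),\qquad \max\emptyset=0.$$

Fix the parameters. Since $K_i$ is independent of $x_i$, conditioning on $K_i$ bounds the risk in coordinate $i$ by

$$v_i+\lambda\Pr\Bigl(N_i(x_i)>\max_{j\ne i}N_j(x_j)\Bigr).$$

These $n$ events are disjoint, so the total risk is at most $\lambda+\sum_iv_i$. This proves (4.1).

For the limit, divide by $n$, let $n\to\infty$, and then let $\lambda\to\infty$. The remaining equality is Theorem 3.7. ∎

**Corollary 4.2.** *For a dominated problem $E$, the following are equivalent.*

1. *$V(E^n)=nV(E)$ for all $n$.*
2. *$V(E\otimes F)=V(E)+V(F)$ for every problem $F$, dominated or not.*
3. *For every $\varepsilon>0$ there is an internal prior with $b(\Pi)\ge V(E)-\varepsilon$ and $\operatorname{lk}(\Pi)\le\varepsilon$.*

*Proof.* By Theorem 4.1, each statement is equivalent to $W(E)=V(E)$. ∎

By Claim 2.2, no fixed finite range of $n$ suffices in (1). The same claim shows that the term $\lambda$ in (4.1) cannot be replaced by a smaller multiple of $\lambda$, since $W_1(G_1)=0$ and $V(G_1^n)\to1$.

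**Example 4.3.** Domination is needed, even for Borel problems. Let $\Theta=A=\mathbb N^{\mathbb N}$ and $X=\Theta\cup\{\bot\}$, with their Borel sets. The observation is $\theta$ or $\bot$, each with probability $1/2$. The loss is $0$ if $a\ge\theta$ coordinatewise, and $1$ otherwise. We show that

$$W(E)=0\qquad\text{and}\qquad V(E^n)=n/2\ \text{ for all }n.$$

Given $\mu$ and $\eta$, choose $a$ so that $B=\{x\in\Theta:x\not\le a\}$ has $\mu(B)\le\eta$. The constant action $a$ has risk $2P_\theta(B)$. Hence $(0,2)$ is achievable and $W(E)=0$.

Clearly $V(E^n)\le n/2$. For the reverse inequality we use category; compare [Har19] for a related obstruction to Borel learning rules. If $\nu$ is a probability measure on $A$, each set $\{\theta:\nu(a\ge\theta)\ge1/k\}$ is coordinatewise bounded, and so nowhere dense. Thus $\{\theta:\nu(a\ge\theta)>0\}$ is meager.

Fix a procedure for $E^n$, a coordinate $i$, and a pattern of blanks that includes $i$. Consider the parameter vectors for which, under this pattern, coordinate $i$ has loss $0$ with positive probability. They form a Borel set whose sections in the variable $\theta_i$ are meager. By the Kuratowski–Ulam theorem [Kec95, Thm. 8.41], such a set is meager. Some parameter vector therefore avoids all these finitely many sets, and its risk is at least $n/2$.

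### 4.2. Models in Which Minimax Values Add

Fix a model $(P_\theta)$ dominated by a probability measure $\mu$. We now let the action space and the loss vary, and consider two conditions on the model.

**Condition PB** (prediction bounds). For every measurable $N:X\to\mathbb N$ and every $\varepsilon>0$, there is a measurable $M:X\to\mathbb N$ such that

$$(P_\theta\otimes P_\theta)\{(x,x'):N(x')>M(x)\}\le\varepsilon\qquad\text{for all }\theta.$$

**Condition SH** (small halos). For every $\varepsilon>0$ there is $\eta>0$ such that each measurable $B$ with $\mu(B)\le\eta$ has a measurable *halo* $B^+$ satisfying

$$\mu(B^+)\le\varepsilon\qquad\text{and}\qquad P_\theta(B)\,P_\theta(X\setminus B^+)\le\varepsilon\quad\text{for all }\theta.$$

**Theorem 4.4.** *For a dominated model, the following are equivalent.*

1. *$V(E\otimes F)=V(E)+V(F)$ for every $E$ with this model and bounded loss, and every $F$.*
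2. *$V(E^2)=2V(E)$ for every $E$ with this model and bounded loss.*
3. *Condition PB holds.*
4. *Condition SH holds.*

*If they fail, there is a problem $E$ with this model and a loss in $[0,1]$ such that $V(E)>0$ and $V(E^n)\le1$ for all $n$.*

*Proof.* The implication (1)⇒(2) is immediate.

*(2)⇒(3).* Given $N$, let $E_N$ have action space $\mathbb N$ and loss $\ell(\theta,a)=P_\theta(N>a)$. Let $\delta$ be a procedure with maximal risk $c\le1$. In $E_N^2$, draw $D_i$ from $\delta(x_i)$, independently for $i=1,2$, and use the action $\max\{D_i,N(x_{3-i})\}$ in coordinate $i$.

Let $x_1',x_2'$ be independent copies of the observations. The risk in coordinate $i$ is

$$\Pr\bigl(N(x_i')>D_i,\ N(x_i')>N(x_{3-i})\bigr).$$

Replacing $x_{3-i}$ by $x'_{3-i}$ does not change this probability. After the replacement, the two events are disjoint. They are contained in the independent events $\{N(x_i')>D_i\}$, each of probability at most $c$. So the total risk is at most $1-(1-c)^2$, and

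$$V(E_N^2)\le2V(E_N)-V(E_N)^2.$$

Thus (2) forces $V(E_N)=0$. For a procedure $\delta$, let $M(x)$ be the least median of $\delta(x)$. Then

$$(P_\theta\otimes P_\theta)\{N(x')>M(x)\}\le2\,r(\theta,\delta), \tag{4.2}$$

which gives PB.

If PB fails for $N$, then (4.2) shows that $V(E_N)>0$. The actions $\max_{j\ne i}N(x_j)$ have total risk $\sum_i\Pr(N(x_i)>\max_{j\ne i}N(x_j))\le1$. This proves the last assertion of the theorem.

*(3)⇒(4).* Suppose SH fails for $\varepsilon$. For $k\ge1$, choose $B_k$ with $\mu(B_k)\le2^{-k}$ and with no halo. Let $N(x)$ be the largest $k$ with $x\in B_k$, or $0$ if there is no largest one. Then $B_k\subseteq\{N\ge k\}$ up to a $\mu$-null set. Take $M$ from PB. For all $k$ and $\theta$,

$$P_\theta(B_k)\,P_\theta(M<k)\le(P_\theta\otimes P_\theta)\{N(x')>M(x)\}\le\varepsilon.$$

For large $k$ we also have $\mu(M\ge k)\le\varepsilon$. Then $\{M\ge k\}$ is a halo of $B_k$, a contradiction.

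*(4)⇒(1).* Let the loss of $E$ be bounded by $L$. By Theorem 3.3 and (3.1), it suffices to show that $V(E)\le v$ whenever $v>W_\lambda(E)$. Take certificates $(\delta_j,B_j)$ from Lemma 3.6, and fix $\varepsilon\in(0,1)$. We will choose among the $\delta_j$ using an index that is nearly constant under each $P_\theta$. The index comes from iterating halos, in the spirit of Rubio de Francia's iteration of maximal operators [RdF84].

Put $\eta_1=\varepsilon^2$. Choose $\eta_{j+1}\in(0,\eta_j/3]$ so that every set of measure at most $\eta_{j+1}$ has a halo with tolerance $\eta_j/3$. Passing to a subsequence of the certificates, assume $\mu(B_j)\le\eta_j/3$. For each $J$, put $C_j^J=\emptyset$ for $j>J$, and define by downward recursion

$$C_j^J=B_j\cup C_{j+1}^J\cup(C_{j+1}^J)^+\qquad(1\le j\le J),$$

using halos with tolerance $\eta_j/3$. By induction, $\mu(C_j^J)\le\eta_j$, and

$$P_\theta(C^J_{j+1})\bigl(1-P_\theta(C_j^J)\bigr)\le\varepsilon^2\qquad\text{for all }\theta\text{ and }j\ge1.$$

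Let $\phi_j$ be the weak\* limit in $L^\infty(\mu)$ of the indicators of $C^J_j$, along a fixed free ultrafilter in $J$. Almost everywhere, $\mathbf 1_{B_j}\le\phi_j\le1$ and $\phi_{j+1}\le\phi_j$. Also $\mu\phi_j\le\eta_j$. Since each $P_\theta$ has a density in $L^1(\mu)$,

$$P_\theta\phi_{j+1}\,(1-P_\theta\phi_j)\le\varepsilon^2\qquad\text{for all }\theta\text{ and }j\ge1. \tag{4.3}$$

Choose $[0,1]$-valued versions with $\phi_j\downarrow0$ everywhere, and put $\phi_0=1$.

Fix an integer $h\ge1$ and define a procedure as follows. On observing $x$, draw $S\in\mathbb N$ with $\Pr(S\ge j\mid x)=\phi_j(x)$. Then draw $K$ uniformly from $\{S+2,\dots,S+h+1\}$, and use $\delta_K(x)$.

Fix $\theta$, and let $s$ be the largest $j\ge0$ with $P_\theta\phi_j>\varepsilon$. Then $\Pr(S>s)\le\varepsilon$. Also $\Pr(S<s-1)\le\varepsilon$: this is trivial for $s\le1$, and otherwise follows from (4.3) with $j=s-1$. So, with probability at least $1-2\varepsilon$,

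$$K\in\{s+1,\dots,s+h+1\}.$$

Each $j$ in this range has $P_\theta(B_j)\le P_\theta\phi_j\le\varepsilon$, and hence $r(\theta,\delta_j)\le v+\lambda\varepsilon$. Moreover, $\Pr(K=j\mid x)\le1/h$ for all $j$ and $x$. The risk at $\theta$ is therefore at most

$$2\varepsilon L+\frac1h\sum_{j=s+1}^{s+h+1}r(\theta,\delta_j)\le2\varepsilon L+\frac{h+1}h\,(v+\lambda\varepsilon).$$

Letting $h\to\infty$ and $\varepsilon\to0$ gives $V(E)\le v$. ∎

### 4.3. Location–Scale Families and the Gaussian Sequence Model

**Theorem 4.5.** *Let $f$ be any probability density on $\mathbb R^d$. Suppose each $P_\theta$ has a density $\sigma^{-d}f((x-\xi)/\sigma)$, where $\xi\in\mathbb R^d$ and $\sigma>0$ depend on $\theta$. Then $V(E\otimes F)=V(E)+V(F)$ for every $E$ with this model and bounded loss, and every $F$.*

*Proof.* We verify SH with $\mu$ the standard normal law. Write $|\cdot|$ for Lebesgue measure, so that $\mu(\cdot)\le|\cdot|$. Given $\varepsilon\in(0,1)$, choose an open ball $D_0$ and a constant $H$ with $\int_{D_0\cap\{f\le H\}}f\ge1-\varepsilon/2$. Put $D_\theta=\xi+\sigma D_0$ and $c=\varepsilon/(2H|D_0|)$. For every Borel set $C$,

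$$P_\theta(C)\le\frac\varepsilon2+H|D_0|\,\frac{|C\cap D_\theta|}{|D_\theta|}.$$

Thus $P_\theta(C)>\varepsilon$ implies $|C\cap D_\theta|>c|D_\theta|$.

Choose a ball $K$ with $\mu(K)\ge1-\varepsilon/2$. Given $B$, let $U$ be the union of all open balls $D$ with $|B\cap D|>c|D|$ and $|K\cap D|>c|D|$. These balls meet $K$ and have volume at most $|K|/c$. So they lie in a ball $K_1$ that does not depend on $B$. The Vitali covering lemma gives

$$|U|\le3^dc^{-1}|B\cap K_1|,$$

which is at most $\varepsilon/2$ once $\mu(B)$ is small enough. Then $B^+=U\cup(\mathbb R^d\setminus K)$ has $\mu(B^+)\le\varepsilon$.

Suppose $P_\theta(B)P_\theta(\mathbb R^d\setminus B^+)>\varepsilon$. Then both $P_\theta(B)$ and $P_\theta(K)$ exceed $\varepsilon$, so $D_\theta\subseteq U$. But then $P_\theta(\mathbb R^d\setminus B^+)\le\varepsilon/2$, a contradiction. ∎

The theorem covers samples of any fixed size from such a family, and linear regression with a known error density and unknown scale. It does not follow from the minimax equality, which fails in these models. For instance, take $N(\theta,1)$ with $\theta\in\{1/k:k\ge1\}$ and loss $\mathbf 1\{a<1/\theta\}$ for $a\in\mathbb N$. The lower value is $0$. The upper value is $1$, because $P_{1/k}$ converges in total variation.

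Finite dimension is essential in Theorem 4.5.

**Theorem 4.6.** *In the Gaussian sequence model $P_\theta=\bigotimes_iN(\theta_i,1)$, $\theta\in\ell^2$, there is a loss with values in $[0,1]$ for which $V(E^2)<2V(E)$ and $V(E^n)\le1$ for all $n$.*

*Proof.* The model is dominated by $\mu=P_0$. We show that SH fails for $\varepsilon=1/10$. Then PB fails for some $N$, and the problem $E_N$ from the proof of Theorem 4.4 has both properties. The calculation is a truncated second moment argument of the kind used by Ingster [Ing97].

For $k\ge2$, put $t=\sqrt{2\log k}$ and $B=\{\max_{1\le i\le k}x_i>t\}$. The normal tail satisfies $\bar\Phi(t)\le1/(kt)$, so $\mu(B)\le1/t\to0$. For $1\le i\le k$, let $Q_i$ be the member of the model with mean $t$ in coordinate $i$ and $0$ elsewhere. Then $Q_i(B)\ge1/2$. A halo $B^+$ would therefore satisfy $\mu(B^+)\le1/10$ and $Q_i(B^+)\ge4/5$ for all $i\le k$.

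Consider

$$Z=\frac1k\sum_{i=1}^ke^{tx_i-t^2/2}\,\mathbf 1\{x_i\le t\}.$$

Under $\mu$, its mean is $1/2$ and its variance is at most $k^{-1}e^{t^2}\bar\Phi(t)\le1/t$. Since $Q_i(x_i>t)=1/2$, we would get

$$\frac45\le\frac1k\sum_{i=1}^kQ_i(B^+)\le\frac12+\int_{B^+}Z\,d\mu\le\frac12+\frac1{20}+t^{-1/2}.$$

This is false for large $k$. ∎

## References

[DR21] H. Duanmu and D. M. Roy. On extended admissible procedures and their nonstandard Bayes risk. *Ann. Statist.* 49 (2021).

[DRS22] H. Duanmu, D. M. Roy, and D. Schrittesser. Statistical minimax theorems via nonstandard analysis. arXiv:2212.13250 (2022).

[Har19] K. P. Hart. Machine learning and the Continuum Hypothesis. *Nieuw Arch. Wiskd.* (5) 20 (2019).

[HS72] D. Heath and W. Sudderth. On a theorem of de Finetti, oddsmaking, and game theory. *Ann. Math. Statist.* 43 (1972).

[Ing97] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6 (1997).

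[Kec95] A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[LeC55] L. Le Cam. An extension of Wald's theory of statistical decision functions. *Ann. Math. Statist.* 26 (1955).

[LRR26] M. Larsson, J. Ruf, and A. Ramdas. A complete characterization of testable hypotheses. arXiv:2601.05217 (2026).

[MSM85] S. Moran, M. Snir, and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *J. ACM* 32 (1985).

[PW25] Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning.* Cambridge University Press, 2025.

[RdF84] J. L. Rubio de Francia. Factorization theory and $A_p$ weights. *Amer. J. Math.* 106 (1984).

[Rob51] H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.* (1951).

[Ste56] C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1 (1956).

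[Wil41] S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.* 12 (1941).

[YH52] K. Yosida and E. Hewitt. Finitely additive measures. *Trans. Amer. Math. Soc.* 72 (1952).
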